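# Monitoring Correlated Wiener Sources: The Price of Correlation-Blind Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is lost by ignoring correlation when scheduling $M$ discrete-time Wiener sources. One source is observed without noise in each slot, and the estimator knows the increment covariance $Q$. Ramakanth, Tripathi and Modiano showed that scheduling by Age of Information (AoI) is optimal up to a factor that depends on $Q$. Call a scheduler *blind* if it uses the variances $q_{ii}$ but neither the correlations nor the sample values. For every $M\ge2$ and all positive variances, we show that the best worst-case approximation ratio of a blind scheduler is, within universal constants,
$$\max\Big\{\frac{\sum_i\sqrt{q_{ii}}}{\sqrt{\operatorname{tr}Q}},\ \Big(\frac{\operatorname{tr}Q}{\min_i q_{ii}}\Big)^{1/6}\Big\}.$$
This is $\sqrt M$ for equal variances, and it grows without bound with the variance ratio even for two sensors. When all variance inflation factors are at most $\gamma$, we improve the guarantee of the Maximum Expected Error and stationary randomized policies from $2\gamma$ to $2\sqrt\gamma$. For equal variances, fixed $\gamma>1$ and $M\to\infty$, no blind scheduler beats $\sqrt\gamma/4$, and the worst-case ratio of Maximum Weighted Age with deterministic tie-breaking tends to exactly $\gamma$.

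## I. Introduction

### A. Motivation

A base station that tracks many physical quantities over one wireless channel must choose a sensor to poll in each slot. For independent random walks, the expected squared error is a weighted sum of ages, so AoI is the right scheduling objective.

Ramakanth, Tripathi and Modiano [1] extended this connection to correlated random walks. They bounded the error of source $i$ between $\tilde q_{ii}$ and $q_{ii}$ times its age, where $\tilde q_{ii}$ is the increment variance left after conditioning on the other sources. They concluded that correlation matters for estimation but can largely be ignored in scheduling.

Their approximation factor can be as large as $2\gamma$, where $\gamma=\max_i q_{ii}/\tilde q_{ii}$ is the largest *variance inflation factor*. It diverges as the sources become strongly correlated. We ask whether a better analysis, or a better scheduler that still ignores correlation, can remove this dependence.

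Our main result (Theorems 1 and 2) answers this for every list of variances. Let $C^*$ be the best approximation ratio that a blind scheduler can guarantee over all $Q\succ0$ with a given diagonal. Then
$$\frac{\Phi}{6}\le C^*\le14\,\Phi,\qquad \Phi:=\max\Big\{\frac{\sum_i\sqrt{q_{ii}}}{\sqrt{\operatorname{tr}Q}},\ \Big(\frac{\operatorname{tr}Q}{\min_i q_{ii}}\Big)^{1/6}\Big\}.\tag{1}$$
The dependence on the correlations can therefore be removed, but no blind scheduler achieves a universal constant.

The sixth root appears because a sensor can be *too fresh*. A low-variance source that is independent of the others needs regular polls. If it nearly copies the others, the same polls interrupt the tracking of much larger sources and cause most of the error. A blind scheduler must hedge between these cases. The usual rule of polling in proportion to $\sqrt{q_{ii}}$ does not hedge well: for two sensors with variance ratio $\kappa$, it loses a factor of order at least $\kappa^{1/4}$, whereas $\kappa^{1/6}$ is achievable.

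We also find the right dependence on $\gamma$ (Theorems 3–5). The three policies that share one bound in [1] behave quite differently.

- The stationary randomized (SR) policy has ratio at most $2\sqrt\gamma$. In large equal-variance networks, its worst-case ratio is asymptotically within a factor of two of the best blind policy's.
- The Maximum Expected Error (MEE) policy also has ratio at most $2\sqrt\gamma$. This order is attained for any two unequal variances. So MEE, which uses the correlations, has an unbounded ratio where a blind policy has a bounded one.
- The Maximum Weighted Age (MWA) policy with deterministic tie-breaking has worst-case ratio tending to $\gamma$ in large equal-variance networks. There the guarantee $2\gamma$ can be improved by a factor of two and no more.

### B. Prior Works

Sun, Polyanskiy and Uysal [2] relate age to the error in estimating a single Wiener process. Kadota et al. [3] give the square-root polling rule and the lower bound on weighted AoI used in [1]. Tripathi and Modiano [4] study a model in which an update refreshes other sources with given probabilities. Shisher et al. [5] extend the lower bound of [1] to general inference losses, with an optimality gap that is small under weak correlation.

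Apart from [1], the closest work is by Li, Uysal and Skoglund [6]. In continuous time, they show that AoI minimization is optimal if the receiver keeps one sample per source, and can be strictly suboptimal if it keeps all samples. Their example has four sources and two cyclic orders with equal weighted ages whose errors differ by up to 12.5%. They also observe numerically that a fixed cyclic order can lose to random polling. Our examples for MWA build on their observation that polling correlated sensors consecutively is wasteful. We know of no earlier unbounded lower bound against all blind schedulers in this model, or of a matching upper bound.

Two of our tools have close precedents. Averaging a covariance recursion by convexity is standard in randomized sensor selection [7]. It is also central to the analysis of randomly pivoted Cholesky factorization by Chen et al. [8], whose elimination step is a noiseless Kalman update. Our cluster-and-outlier instances are dynamic counterparts of the failure of uniform column sampling described in [8].

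### C. Outline

Section II formulates the problem, and Section III develops a benchmark for the optimal error. Sections IV and V prove the two sides of (1). Section VI treats bounded correlation. Longer proofs are in the appendices.

### D. Notation

Vectors are in boldface, $\mathbf e_i$ is the $i$th standard basis vector, and $\preceq$ is the positive semidefinite order. The eigenvalues of $Q$ are $\lambda_1\ge\dots\ge\lambda_M$. We write
$$\sigma_i=\sqrt{q_{ii}},\qquad S=\sum_i\sigma_i,\qquad B=Q^{1/2},\qquad b_i=B_{ii},\qquad T=\operatorname{tr}B,$$
$$V(Q)=T^2-\operatorname{tr}Q=2\sum_{j<k}\sqrt{\lambda_j\lambda_k}.$$
Since $q_{ii}=\sum_jB_{ij}^2$, we have $b_i\le\sigma_i$.

## II. Problem Formulation

### A. System Model

We use the model of [1] with a known initial state. There are $M\ge2$ sources with $\mathbf x_{t+1}=\mathbf x_t+\mathbf w_t$, where the $\mathbf w_t\sim\mathcal N(0,Q)$ are independent and every $q_{ii}>0$. In slot $t\ge1$, the monitor observes coordinate $\pi(t)$ of $\mathbf x_t$ exactly. An *oblivious* policy chooses $\pi(t)$ from past decisions, past observations and independent randomness.

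Let $P_t=(p_{ij}(t))$ and $R_t$ be the Kalman error covariances before and after the poll in slot $t$. Then $R_0=0$ and
$$P_t=R_{t-1}+Q,\qquad R_t=P_t-\mathbf v_t\mathbf v_t^\top,\qquad \mathbf v_t=\frac{P_t\mathbf e_{\pi(t)}}{\sqrt{p_{\pi(t)\pi(t)}(t)}}.\tag{2}$$
The monitoring error is
$$P_\pi(Q)=\limsup_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\mathbb E\operatorname{tr}R_t.$$
Its infimum over oblivious policies, which may depend on $Q$, is $P_{OPT}(Q)$. For a horizon $N$, we write $\bar P=\frac1N\sum_{t=1}^N\mathbb EP_t$, so that $P_\pi=\limsup_N\operatorname{tr}\bar P-\operatorname{tr}Q$.

The age $h_i(t)$ is the time since sensor $i$ was last polled, with $h_i(0)=0$. For $Q\succ0$, put $\tilde q_{ii}=1/(Q^{-1})_{ii}$. Along every schedule [1, Theorems 1 and 2],
$$\tilde q_{ii}\,h_i(t)\le(R_t)_{ii}\le q_{ii}\,h_i(t).\tag{3}$$
The right side is the error of holding the last sample. The left side is the error when all other sources are revealed completely.

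For a set $G$ of sensors, let $h_G=\min_{i\in G}h_i$. If the sources in $G$ are independent of the rest, nothing is known about their increments since the last poll of $G$. Hence, even for singular $Q$,
$$(R_t)_{ii}\ge q_{ii}\,h_G(t)\qquad(i\in G).\tag{4}$$

### B. Setting up the Minimax Problem

A policy is **blind** if its schedule is independent of the source trajectories and has a distribution that depends on $Q$ only through its diagonal. It may be randomized, time-varying and arbitrarily complex. Every rule based only on variances and ages is blind. Sample values are excluded because they would let the scheduler learn $Q$. The estimator always knows $Q$.

For fixed variances, define
$$C(\pi)=\sup_Q\frac{P_\pi(Q)}{P_{OPT}(Q)},\qquad C^*=\inf_{\pi\text{ blind}}C(\pi),$$
where the supremum is over $Q\succ0$ with the given diagonal. Let $C_\gamma(\pi)$ be the same supremum restricted to $\gamma(Q):=\max_iq_{ii}/\tilde q_{ii}\le\gamma$. These ratios, and $\Phi$, do not change when $Q$ is multiplied by a positive constant.

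We consider the following policies.

- **SR($\mu$)** polls sensor $i$ with probability $\mu_i$, independently in each slot. **SR** denotes the choice $\mu_i=\sigma_i/S$.
- **MEE** polls a maximizer of $p_{ii}(t)/\sigma_i$. It is not blind.
- **MWA** polls a maximizer of $\sigma_i(h_i(t-1)+1)$, with ties broken blindly.

The MWA index is printed in [1] without the $+1$. The version above is the one that minimizes the drift computed there, and the two agree for equal variances. The analysis in [1] bounds the ratios of MEE, MWA and SR by
$$2\,\frac{\sum_{i\ne j}\sqrt{q_{ii}q_{jj}}}{\sum_{i\ne j}\sqrt{\tilde q_{ii}\tilde q_{jj}}}\le2\gamma(Q).\tag{5}$$

## III. Bounds on Age and Optimal Error

Let $\bar h_i=\limsup_N\frac1N\sum_{t<N}\mathbb Eh_i(t)$. We call $g_i=2\bar h_i+1$ the *effective period* of sensor $i$, since it equals the period under periodic polling. The first lemma is the standard counting argument of [3].

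**Lemma 1.** *Every schedule satisfies $\sum_i1/g_i\le1$. If $G$ is a uniformly random set of $c$ sensors, independent of the schedule, then*
$$\liminf_N\frac1N\sum_{t<N}\mathbb Eh_G(t)\ge\frac12\Big(\frac Mc-1\Big).$$

*Proof.* Suppose a set $G$ is polled $n_G$ times in slots $1,\dots,N-1$. These polls cut $[0,N]$ into $n_G+1$ gaps $d_k$, and
$$\sum_{t<N}(2h_G(t)+1)=\sum_kd_k^2\ge\frac{N^2}{n_G+1}.$$
By Jensen's inequality, $\frac1N\sum_{t<N}\mathbb E[2h_G(t)+1]\ge N/(\mathbb En_G+1)$. The first claim follows from $\sum_in_{\{i\}}=N-1$, and the second from $\mathbb En_G=(N-1)c/M$. ∎

**Lemma 2.** *For $Q\succ0$, every schedule and every $N$,*
$$\frac1N\sum_{t=1}^N\mathbf v_t\mathbf v_t^\top\preceq Q,\qquad\frac1N\sum_{t=1}^N\frac{p_{\pi(t)\pi(t)}(t)}{b_{\pi(t)}}\le T.\tag{6}$$
*In particular, SR($\mu$) satisfies $\sum_i\mu_i\bar P_{ii}/b_i\le T$.*

*Proof.* Summing (2) gives $\sum_t\mathbf v_t\mathbf v_t^\top=NQ-R_N$. With $i=\pi(t)$, the Cauchy–Schwarz inequality gives $p_{ii}(t)=(\mathbf e_i^\top\mathbf v_t)^2\le b_i\,\mathbf v_t^\top B^{-1}\mathbf v_t$. Divide by $b_i$, sum over $t$, and use $\operatorname{tr}(B^{-1}Q)=T$. The last claim holds because $\pi(t)$ is independent of $P_t$ under SR($\mu$). ∎

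The following benchmark is how we compare policies with the optimum.

**Lemma 3.** *For $Q\succ0$, we have $\tfrac12V(Q)\le P_{OPT}(Q)\le V(Q)$.*

*Proof.* For the upper bound, take $\mu_i=b_i/T$ in Lemma 2 to get $\operatorname{tr}\bar P\le T^2$. The lower bound is a matrix form of the argument in Lemma 1, and is proved in Appendix A. ∎

Our simplest hard instances are singular, but they still bound $C(\pi)$. Let $\pi$ be blind, and let $Q\succeq0$ have the given diagonal and $V(Q)>0$. Then
$$C(\pi)\ge P_\pi(Q)/V(Q).\tag{7}$$
To see this, put $Q_\delta=(1-\delta)Q+\delta\operatorname{diag}(Q)\succ0$, which has the same diagonal. The identity
$$\mathbf c^\top R_t\mathbf c=\min_s\,(\mathbf c-s\mathbf e_{\pi(t)})^\top P_t(\mathbf c-s\mathbf e_{\pi(t)})$$
shows that $R_t$ is monotone and homogeneous in $Q$ along a fixed schedule. Thus $P_\pi(Q_\delta)\ge(1-\delta)P_\pi(Q)$, while $P_{OPT}(Q_\delta)\le V(Q_\delta)\to V(Q)$ as $\delta\to0$.

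## IV. Monitoring Error under Blind Scheduling

### A. A Lower Bound for Every Blind Policy

The next theorem shows that a blind policy pays for making a sensor's average age either too large or too small.

**Theorem 1.** *Normalize $\operatorname{tr}Q=1$. For every blind policy $\pi$ and every sensor $i$,*
$$C(\pi)\ge\max\Big\{\frac{\sigma_ig_i}{5},\ \frac{\sqrt{1-\sigma_i^2}}{4\sigma_i\sqrt{g_i}}\Big\}.\tag{8}$$
*Consequently, $C(\pi)\ge\Phi/6$.*

*Proof.* Let $z,z'$ be random walks with unit increment variances and correlation $\rho$, and put $\epsilon=\sqrt{1-\rho^2}\in(0,1]$. Suppose one of them is observed in each slot. Let $r_t$ be the error variance of the one not observed in slot $t$, with $r_0=0$. The next prior covariance has diagonal entries $1$ and $1+r_t$, and off-diagonal entry $\rho$. Hence
$$r_{t+1}=\begin{cases}r_t+\epsilon^2,&\text{if the same walk is observed again},\\[1mm]\dfrac{r_t+\epsilon^2}{1+r_t},&\text{otherwise}.\end{cases}\tag{9}$$
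Both maps are nondecreasing and equal $\epsilon^2$ at zero.

Now take $x^i=\sigma_iz'$ and $x^j=\sigma_jz$ for all $j\ne i$. Write $\tau=\sqrt{1-\sigma_i^2}$. This covariance has the given diagonal. Its two nonzero eigenvalues have product $\epsilon^2\sigma_i^2\tau^2$, so
$$V=2\epsilon\sigma_i\tau.$$

*Large age.* Take $\epsilon=1$. By (4), $P_\pi\ge\sigma_i^2\bar h_i$, so (7) gives $C(\pi)\ge\sigma_i(g_i-1)/4$. Since also $C(\pi)\ge1\ge\sigma_i$, we obtain $5C(\pi)\ge\sigma_ig_i$. We may now assume $g_i<\infty$.

*Small age.* Consider a poll of sensor $i$ that ends a gap of length $d$. If $d\ge2$, then (9) gives $r\ge(d-1)\epsilon^2$ in the preceding slot. So for every $d\ge1$, the value of $r$ just after this poll is at least
$$f(d)=\frac{d\epsilon^2}{1+(d-1)\epsilon^2}\le1.$$
In that slot, the other sensors have total error at least $\tau^2f(d)$.

Let $d_k$ be the gaps into which the polls of $i$ in slots $1,\dots,N-1$ cut $[0,N]$. Put $H_N=\frac1N\sum_{t<N}h_i(t)$, so that $\sum_k(d_k/N)(d_k-1)=2H_N$. All gaps but the last end in such a poll. Jensen's inequality with weights $d_k/N$ gives
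$$\frac1N\sum_{t<N}\operatorname{tr}R_t\ge\frac{\tau^2}{N}\Big(\sum_kf(d_k)-1\Big)\ge\frac{\tau^2\epsilon^2}{1+2\epsilon^2H_N}-\frac1N.$$
Taking expectations and applying Jensen's inequality again,
$$P_\pi\ge\frac{\tau^2\epsilon^2}{1+\epsilon^2(g_i-1)}.$$
Since $\pi$ is blind, $g_i$ does not depend on $\epsilon$, and we may choose $\epsilon^2=1/g_i$. Then $P_\pi\ge\tau^2\epsilon^2/2$, and (7) gives $C(\pi)\ge\tau/(4\sigma_i\sqrt{g_i})$. This proves (8).

*Combining the bounds.* Lemma 1 and the first term of (8) give $1\ge\sum_i1/g_i\ge S/(5C(\pi))$, so $C(\pi)\ge S/5$. For a sensor $i$ of least variance, $\tau^2\ge1/2$. Multiplying the first term of (8) by the square of the second gives
$$C(\pi)^3\ge\frac{\sigma_ig_i}{5}\cdot\frac1{32\sigma_i^2g_i}=\frac1{160\,\sigma_{\min}}.$$
The result follows because $\Phi=\max\{S,\sigma_{\min}^{-1/3}\}$ and $160<6^3$. ∎

### B. Consequences for AoI-based Policies

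Doing well on weighted AoI forces a larger loss than the one in (1).

**Corollary 1.** *Let $M=2$ and $\kappa=q_{11}/q_{22}\ge1$. If a blind policy $\pi$ is within a factor $c$ of optimal when the sources are independent, then*
$$C(\pi)\ge\frac{\kappa^{1/4}}{9\sqrt c}.$$

*Proof.* For independent sources, (3) and Lemma 3 give $\sigma_2^2\bar h_2\le2c\sigma_1\sigma_2$. Hence $g_2\le4c\sqrt\kappa+1\le5c\sqrt\kappa$. The second term of (8) equals $\sqrt\kappa/(4\sqrt{g_2})$, and $4\sqrt5<9$. ∎

By (5), this applies to MWA and SR with $c=2$. In contrast, $\Phi=\Theta(\kappa^{1/6})$ for two sensors.

The order of the polls can cause a further loss.

**Proposition 1.** *For equal variances, MWA with deterministic tie-breaking has $C(\mathrm{MWA})\ge(M-1)/8$.*

*Proof.* Take unit variances. MWA polls the sensors in a fixed cyclic order. Split this order into consecutive, mutually independent groups of sizes $m_1,m_2,\dots$. Group $a$ goes unpolled for $M-m_a$ consecutive slots in each cycle. By (4),
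$$P_{MWA}\ge\sum_a\frac{m_a(M-m_a)^2}{2M}.\tag{10}$$
Use two groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$, with identical sources inside each group. Then $P_{MWA}\ge m_1m_2/2$ and $V=2\sqrt{m_1m_2}$. By (7), $C(\mathrm{MWA})\ge\sqrt{m_1m_2}/4\ge(M-1)/8$. ∎

## V. Design of an Order-Optimal Blind Policy

Theorem 1 uses only rank-two covariances in which a single sensor differs from the rest. We now show that, against a suitable randomized policy, no covariance is worse by more than a constant factor. The quantities $\alpha$ and $\beta$ below correspond to the two terms of (8).

**Theorem 2.** *Normalize $\operatorname{tr}Q=1$. Let $\mu$ be a probability vector with $\mu_i\ge\sigma_i^2/2$ for all $i$, and put*
$$\alpha=\max_i\frac{\sigma_i}{\mu_i},\qquad\beta=\max_i\frac{\sqrt{\mu_i}}{\sigma_i}.$$
*Then $C(\mathrm{SR}(\mu))\le3\alpha+6\beta$. In particular, the blind choice*
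$$\boxed{\ \mu_i=\frac{\sigma_i}{2\Phi}+\Big(1-\frac S{2\Phi}\Big)\sigma_i^2\ }\tag{11}$$
*has $C(\mathrm{SR}(\mu))\le14\Phi$.*

*Proof.* The general bound is proved in Appendix B. The difficult case is a nearly rank-one $Q$, for which $P_{OPT}$ is much smaller than $\operatorname{tr}Q$. We bound the error along the leading eigenvector separately from the error in the other directions.

Since $S\le\Phi$, the vector (11) is a probability vector with $\mu_i\ge\sigma_i^2/2$. It has $\alpha\le2\Phi$. Since $1/\sigma_{\min}\le\Phi^3$ and $\Phi\ge1$,
$$\beta^2\le\frac1{2\Phi\sigma_{\min}}+1\le\frac32\Phi^2.$$
Thus $3\alpha+6\beta\le(6+6\sqrt{3/2})\Phi\le14\Phi$. ∎

Theorems 1 and 2 prove (1). The rule (11) mixes polling in proportion to standard deviation with polling in proportion to variance. For equal variances it is uniform random polling. Its worst-case ratio is then $\Theta(\sqrt M)$, compared with $\Omega(M)$ for a fixed round robin.

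## VI. Extensions to Bounded Correlation

### A. Guarantees for MEE and SR

**Theorem 3.** *For every $Q\succ0$ and $\pi\in\{\mathrm{MEE},\mathrm{SR}\}$,*
$$\frac{P_\pi}{P_{OPT}}\le2\,\frac{ST-\operatorname{tr}Q}{T^2-\operatorname{tr}Q}\le2\sqrt{\gamma(Q)}.$$

*Proof.* Under SR, $\mu_i/b_i\ge1/S$. Under MEE, the polled sensor $i$ satisfies $p_{ii}(t)/b_i\ge p_{ii}(t)/\sigma_i\ge\operatorname{tr}P_t/S$. In both cases Lemma 2 gives $\operatorname{tr}\bar P\le ST$. Together with Lemma 3, this proves the first inequality.

For $i\ne j$,
$$b_j-\frac{B_{ij}^2}{b_i}\ \ge\ \min_{\mathbf c:\,c_j=1}\mathbf c^\top B\mathbf c=\frac1{(B^{-1})_{jj}}\ \ge\ \frac1{\sqrt{(Q^{-1})_{jj}}}=\sqrt{\tilde q_{jj}}.$$
Therefore
$$V=\sum_{i\ne j}(b_ib_j-B_{ij}^2)\ge\sum_{i\ne j}b_i\sqrt{\tilde q_{jj}}\ge\frac{ST-\sum_ib_i\sigma_i}{\sqrt{\gamma(Q)}}\ge\frac{ST-\operatorname{tr}Q}{\sqrt{\gamma(Q)}},\tag{12}$$
which proves the second. ∎

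The middle expression in Theorem 3 never exceeds the left side of (5). This follows from (12), because $T\le S$ and $b_i\ge\sqrt{\tilde q_{ii}}$.

For MEE, two sensors already attain the order $\sqrt\gamma$.

**Theorem 4.** *Let $M=2$ and $\sigma_1>\sigma_2$. For every $Q\succ0$ with these variances and every tie-breaking rule,*
$$P_{MEE}\ge\frac{\sigma_2(\sigma_1-\sigma_2)}2,\qquad\frac{P_{MEE}}{P_{OPT}}\ge\frac14\Big(1-\frac{\sigma_2}{\sigma_1}\Big)\sqrt{\gamma(Q)}.$$
*In particular, $C(\mathrm{MEE})=\infty$.*

*Proof.* Apply (9) to the normalized sources, with $\epsilon^2=1/\gamma(Q)$. Put $\omega=\sigma_1/\sigma_2-1$.

MEE starts with sensor 1. After a poll of sensor 1, the two indices are $\sigma_1$ and $\sigma_2(1+r_t)$. So a run of polls of sensor 1 has bounded length and ends with $r_t\ge\omega$. During the run, $r_t$ is a nonnegative arithmetic progression. The mean error over the run is therefore at least $\sigma_2^2\omega/2=\sigma_2(\sigma_1-\sigma_2)/2$.

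The next slot polls sensor 2, and its error is at least $\sigma_1^2\omega/(1+\omega)=\sigma_1(\sigma_1-\sigma_2)$. The indices are then $\sigma_1(1+r_t)>\sigma_2$, so a new run begins. This proves the first bound. The second follows from $P_{OPT}\le V=2\sigma_1\sigma_2\epsilon$. ∎

### B. Large Networks with Identical Variances

Define
$$K(\gamma)=\frac{(1+\sqrt\gamma)^2}{4\sqrt\gamma}>\frac{\sqrt\gamma}{4}.$$

**Theorem 5.** *Fix $\gamma>1$, let all variances be equal, and let $M\to\infty$.*

*(a) Every sequence of blind policies has $\liminf C_\gamma(\pi)\ge K(\gamma)$.*

*(b) $C_\gamma(\mathrm{SR})\to2K(\gamma)$.*

*(c) With deterministic tie-breaking, $C_\gamma(\mathrm{MWA})\to\gamma$.*

*(d) Suppose the schedule may also depend on all the $\tilde q_{ii}$ and on the eigenvalues of $Q$, but still not on sample values. Then $\liminf C_\gamma(\pi)\ge\sqrt\gamma/16$.*

*Proof.* The lower bounds use clusters of sources that share a common component. When a large cluster is polled at evenly spaced times, this component contributes a vanishing fraction of the error. The schedulers above either cannot locate the clusters or fail to space their polls. The full argument is in Appendix C. ∎

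### C. Discussion of the Bounds

For independent sources with equal variances, round robin has half the error of uniform random polling. Parts (b) and (c) show that their worst-case ranking in large networks is reversed under quite mild correlation, since $2K(\gamma)<\gamma$ for all $\gamma\ge2.1$.

Part (d) limits the method of [1] as well as its policies. Any scheduler designed from the two sets of weights in (3) loses a factor of order $\sqrt\gamma$ on some instance. By Theorem 3, SR attains this order using the variances alone.

## VII. Conclusion

For correlated Wiener sources with arbitrary positive variances, we determined the price of blind scheduling up to universal constants. A mixture of two stationary polling rules attains it. In terms of the variance inflation factor alone, the best blind guarantee has order $\sqrt\gamma$, while MWA with deterministic tie-breaking has order $\gamma$.

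We have not determined the exact constants in (1). For large equal-variance networks, a factor of two remains between $K(\gamma)$ and $2K(\gamma)$. Round robin in a random order, which Theorem 5(c) does not cover, is a natural candidate for narrowing this gap.

## Appendix A. Proof of the Lower Bound in Lemma 3

Fix any sample path of the schedule. Put $Y_t=B^{-1/2}R_tB^{-1/2}\succeq0$ and $\mathbf u_t=B^{-1/2}\mathbf v_t$. Then (2) reads
$$Y_{t-1}+B=Y_t+\mathbf u_t\mathbf u_t^\top.$$
Taking traces and summing over $t$ gives
$$\operatorname{tr}Y_N+\sum_{t=1}^N\|\mathbf u_t\|^2=NT.$$
Squaring before taking traces, and using $\operatorname{tr}(BY_{t-1})=\operatorname{tr}R_{t-1}$ and $\mathbf u_t^\top Y_t\mathbf u_t\ge0$, gives
$$\operatorname{tr}(Y_{t-1}^2)+2\operatorname{tr}R_{t-1}+\operatorname{tr}Q\ge\operatorname{tr}(Y_t^2)+\|\mathbf u_t\|^4.$$
Sum over $t$. Then apply the Cauchy–Schwarz inequality to the $M$ eigenvalues of $Y_N$ together with the $N$ numbers $\|\mathbf u_t\|^2$:
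$$2\sum_{t<N}\operatorname{tr}R_t+N\operatorname{tr}Q\ \ge\ \operatorname{tr}(Y_N^2)+\sum_{t=1}^N\|\mathbf u_t\|^4\ \ge\ \frac{N^2T^2}{N+M}.$$
Take expectations, divide by $2N$, and let $N\to\infty$. This gives $P_\pi\ge(T^2-\operatorname{tr}Q)/2$ for every oblivious policy. ∎

## Appendix B. Proof of Theorem 2

We use two standard facts [9]. If $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$, and each ordered eigenvalue of $X$ is at most the corresponding eigenvalue of $Y$.

Fix $Q\succ0$ with $\operatorname{tr}Q=1$, and fix a horizon $N$. Let $\mathbf a$ be a unit eigenvector for $\lambda_1$, and put
$$\theta=\sum_{j\ge2}\sqrt{\lambda_j},\qquad\bar R=\bar P-Q\succeq0,\qquad J=\operatorname{tr}\bar R,\qquad W=\operatorname{diag}\big(\mu_i/\bar P_{ii}\big).$$
It suffices to show that $J\le(3\alpha+6\beta)P_{OPT}$.

**Step 1: the optimum.** We have $V\ge2\sqrt{\lambda_1}\,\theta$, and also $V=\sum_j\sqrt{\lambda_j}(T-\sqrt{\lambda_j})\ge T\theta$. Since $T\sqrt{\lambda_1}\ge\sum_j\lambda_j=1$, multiplying these bounds gives $V^2\ge2\theta^2$. By Lemma 3,
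$$P_{OPT}\ge\theta\max\{\sqrt{\lambda_1},\,1/\sqrt2\}.\tag{13}$$

**Step 2: a matrix inequality.** For any vector $\mathbf c$, (6) and the Cauchy–Schwarz inequality give
$$\mathbf c^\top Q\mathbf c\ge\sum_i\mu_i\,\frac1N\sum_{t=1}^N\mathbb E\frac{(\mathbf c^\top P_t\mathbf e_i)^2}{p_{ii}(t)}\ge\sum_i\mu_i\frac{(\mathbf c^\top\bar P\mathbf e_i)^2}{\bar P_{ii}}.$$
Under SR($\mu$), $\mathbb E[h_i(t)+1]\le1/\mu_i$. So (3) gives $\sigma_i^2\le\bar P_{ii}\le\sigma_i^2/\mu_i$. Thus
$$\bar PW\bar P\preceq Q,\qquad\alpha^{-2}I\preceq W\preceq\beta^2I.\tag{14}$$

**Step 3: directions orthogonal to $\mathbf a$.** By (14), $\bar P^2\preceq\alpha^2Q$, and hence $\bar R\preceq\bar P\preceq\alpha B$. Taking traces over the orthogonal complement of $\mathbf a$,
$$J\le\mathbf a^\top\bar R\mathbf a+\alpha\theta,\qquad 1+J=\operatorname{tr}\bar P\le\mathbf a^\top\bar P\mathbf a+\alpha\theta.\tag{15}$$

**Step 4: the direction $\mathbf a$.** Let $X=W^{1/2}\bar PW^{1/2}$ and $Z=W^{1/2}QW^{1/2}$. Then $\operatorname{tr}X=\sum_i\mu_i=1$, and (14) gives $X^2\preceq Z$. The matrix $Z$ has the same eigenvalues as $BWB\preceq\beta^2Q$. So the eigenvalues $\xi_1\ge\dots\ge\xi_M\ge0$ of $X$ satisfy $\xi_j\le\beta\sqrt{\lambda_j}$, and
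$$1-\xi_1=\sum_{j\ge2}\xi_j\le\beta\theta.$$
Every eigenvalue $\xi_j(1-\xi_j)$ of $X-X^2$ is at most $1-\xi_1$. Therefore
$$W^{1/2}\bar RW^{1/2}=X-Z\preceq X-X^2\preceq\beta\theta I,$$
that is, $\bar R\preceq\beta\theta W^{-1}$.

Next, $\lambda_1a_i^2\le q_{ii}\le2\mu_i$ for all $i$, so
$$\mathbf a^\top W^{-1}\mathbf a=\sum_i\frac{a_i^2\bar P_{ii}}{\mu_i}\le\frac{2(1+J)}{\lambda_1}.$$
This has two consequences. First,
$$\mathbf a^\top\bar R\mathbf a\le\frac{2\beta\theta}{\lambda_1}(1+J).\tag{16}$$
Second, by the Cauchy–Schwarz inequality and (14),
$$(\mathbf a^\top\bar P\mathbf a)^2\le(\mathbf a^\top W^{-1}\mathbf a)(\mathbf a^\top\bar PW\bar P\mathbf a)\le2(1+J).\tag{17}$$

**Step 5: two cases.** Note that $\beta\ge1$, because $\sum_i\mu_i=\sum_i\sigma_i^2$.

Suppose $\beta\theta\le1/4$. Then $\lambda_1\ge1-\theta^2\ge15/16$. By (15) and (16),
$$J\le\alpha\theta+\tfrac{32}{15}\beta\theta+\tfrac8{15}J,$$
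so $J\le(15\alpha+32\beta)\theta/7$. By (13), $\theta\le\frac{16}{15}P_{OPT}$. Hence $J\le(3\alpha+6\beta)P_{OPT}$.

Suppose instead that $\beta\theta>1/4$. By (17) and the inequality $\sqrt{2y}\le1+y/2$, we have $\mathbf a^\top\bar P\mathbf a\le1+(1+J)/2$. Substituting into (15),
$$J\le1+2\alpha\theta\le(2\alpha+4\beta)\theta.$$
By (13), $\theta\le\sqrt2\,P_{OPT}$. Again $J\le(3\alpha+6\beta)P_{OPT}$. ∎

## Appendix C. Proof of Theorem 5

Take unit variances and put $\eta=\gamma^{-1/2}$, so that $K(\gamma)=(1+\eta)^2/(4\eta)$.

A *cluster* is a set of sources $x^j=z+\eta u^j$ that is independent of all other sources. Here $z$ and the $u^j$ are independent random walks with increment variances $1-\eta^2$ and $1$. A covariance built from clusters and independent single sources satisfies $Q\succeq\eta^2I$, and so has $\gamma(Q)\le\gamma$.

**Lemma 4.** *Fix an integer $d\ge1$. Suppose the sensors of a cluster of size $m$ are polled cyclically, with one poll every $d$ slots. As $m\to\infty$, their total time-average error is at most $\eta^2dm^2/2+o(m^2)$.*

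*Proof.* It suffices to give one causal estimator with this error. Let $g=dm$ be the period, and let $\|\cdot\|$ denote the $L^2$ norm of a random variable.

We first estimate $D(t)=z_t-z_{t-g}$. At a poll in slot $s$, subtract the previous reading of the same sensor. The result is $D(s)$ plus a noise term of variance at most $g$, and these noise terms are independent across polls. Let $\hat D(t)$ be the mean of the last $\ell=\lceil\sqrt m\rceil$ such differences available at time $t$. Each of them has $t-s\le d\ell$, and hence $\|D(t)-D(s)\|\le2\sqrt{d\ell}$. Therefore
$$\|\hat D(t)-D(t)\|\le2\sqrt{d\ell}+\sqrt{g/\ell}=\delta\sqrt g,\qquad\delta:=2\sqrt{\ell/m}+\ell^{-1/2}\to0.$$

Now let sensor $j$ have been polled last at time $s=t-h$, where $h<g$. Put $I_k=z_{t-kg}-z_{s-kg}$. These variables are independent, have variance at most $g$, and satisfy
$$I_k-I_{k+1}=D(t-kg)-D(s-kg).$$
For every integer $L\ge1$ and $t\ge(L+3)g$, it follows that
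$$I_0=\frac1L\sum_{l=1}^LI_l+\frac1L\sum_{l=1}^L\sum_{k=0}^{l-1}\big(D(t-kg)-D(s-kg)\big).$$
Define $\hat I_0$ by dropping the first sum and replacing $D$ by $\hat D$. Then
$$\|\hat I_0-I_0\|\le(L^{-1/2}+2L\delta)\sqrt g.$$
With $L=\lceil\delta^{-2/3}\rceil$, this is $o(\sqrt g)$, uniformly in $j$ and in $t\ge(L+3)g$.

The estimate $x^j_s+\hat I_0$ of $x^j_t$ has mean squared error at most $(\eta\sqrt h+o(\sqrt g))^2=\eta^2h+o(g)$. Average over $h=0,\dots,g-1$ and sum over the $m$ sensors. ∎

**Part (a), and the lower bound in (b).** Take $k=\lfloor\eta M/(1+\eta)\rfloor$ independent sources and one cluster of size $m=M-k$.

An informed scheduler can cycle through the independent sources in odd slots and through the cluster in even slots. By (3) and Lemma 4,
$$P_{OPT}\le k^2+\eta^2m^2+o(M^2)=(1+o(1))\frac{2\eta^2M^2}{(1+\eta)^2}.$$

Label the sources uniformly at random. This changes neither $P_{OPT}$ nor the distribution of a blind schedule. By (3) and Lemma 1 with $c=1$, one of the finitely many labelings has
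$$P_\pi\ge(k+\eta^2m)\frac{M-1}2=(1+o(1))\frac{\eta M^2}2.$$
The quotient of the two bounds tends to $K(\gamma)$, which proves (a). Under SR every mean age is $M-1$, so the lower bound doubles.

**The upper bound in (b).** Let $M>\gamma$ and $\gamma(Q)\le\gamma$. Choose horizons along which $\operatorname{tr}\bar P$ tends to its upper limit and each $\bar P_{ii}$ converges. Write the limit of $\bar P_{ii}$ as $Ms_i^2$ with $s_i\ge0$. Since $\mathbb E[h_i(t)+1]\to M$, (3) gives $\eta\le s_i\le1$.

Lemma 2 gives $\sum_is_i^2/b_i\le T$. Since $\sum_ib_i=T$, the Cauchy–Schwarz inequality gives $\sum_is_i\le T$. As in the usual proof of the Kantorovich inequality, we now use $s_i^2\le(1+\eta)s_i-\eta$:
$$P_{SR}\le M\sum_is_i^2\le(1+\eta)TM-\eta M^2\le K(\gamma)\,T^2.$$
Also $T\ge\sum_is_i\ge\eta M$, so Lemma 3 gives
$$P_{OPT}\ge\frac{T^2-M}2\ge\Big(1-\frac\gamma M\Big)\frac{T^2}2.$$
Hence $C_\gamma(\mathrm{SR})\le2K(\gamma)/(1-\gamma/M)$.

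**Part (c).** MWA is a round robin, so (3) gives $P_{MWA}\le M(M-1)/2$. If $\gamma(Q)\le\gamma$, then Lemma 3 and (12), with $b_i\ge\sqrt{\tilde q_{ii}}\ge\eta$, give $P_{OPT}\ge\eta^2M(M-1)/2$. Thus $C_\gamma(\mathrm{MWA})\le\gamma$.

For the lower bound, fix $n$ and split the cyclic order of MWA into $n$ consecutive clusters of sizes $M/n+O(1)$. By (10),
$$P_{MWA}\ge(1-o(1))\Big(1-\frac1n\Big)^2\frac{M^2}2.$$
An informed scheduler can give each cluster every $n$th slot. Lemma 4 then gives $P_{OPT}\le(1+o(1))\eta^2M^2/2$. So $\liminf C_\gamma(\mathrm{MWA})\ge\gamma(1-1/n)^2$ for every $n$, which proves (c).

**Part (d).** Take $k=\lfloor\eta M/2\rfloor$ mutually independent pairs, each with correlation $\sqrt{1-\eta^2}$. Their sensors have $\tilde q_{ii}=\eta^2$.

For large $M$, at least two sensors remain. Put them in one cluster, with $\eta$ replaced by a value $\eta'\in(0,\eta]$ for which they too have $\tilde q_{ii}=\eta^2$. Such a value exists by continuity: their $\tilde q_{ii}$ is at least $\eta^2$ at $\eta'=\eta$, and tends to zero with $\eta'$.

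Each pair contributes at most $2$ to $T$, and the cluster contributes at most $\sqrt M+\eta M$. By Lemma 3,
$$P_{OPT}\le T^2\le(2\eta M+\sqrt M)^2.$$

Relabeling the sources changes none of the data available to the scheduler. Label them uniformly at random, and apply (4) and Lemma 1 with $c=2$ to each pair. Some labeling has
$$P_\pi\ge2k\cdot\frac12\Big(\frac M2-1\Big)=(1+o(1))\frac{\eta M^2}4.$$
The quotient of the two bounds tends to $1/(16\eta)=\sqrt\gamma/16$. ∎
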